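# Over-the-Air Estimation of Sparse Models Beyond Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether compressed sensing is the best way to encode sparse samples for estimation over a Gaussian multiple-access channel (MAC). In the sparse product Bernoulli model with dimension $d$, sparsity $k$ and $s\ll d$ channel uses, it is not. Under bounded total power and with many senders, the best linear scheme has squared error risk of order $\min\{k,k^2\log(d/s)/s\}$, and no digital scheme does better. We give a polynomial encoder with risk $O(k^2/s)$, provided that $s$ is at least of order $\log^2 d$ and the number of senders is at least quasi-polynomial. This order is optimal. We determine the minimax risk in this many-sender regime for total signal-to-noise ratios from one upward. We also determine it at fixed power per sender, where analog schemes turn out to obey the digital lower bound up to a constant.**

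## I. Introduction

Suppose that each of $n$ devices observes a long binary vector with about $k$ ones, and that a server wants to learn the probability $\theta_j$ that coordinate $j$ equals one. If the devices share a wireless channel, their signals add, so the channel itself can do the averaging. With one channel use per coordinate, uncoded transmission is nearly optimal [2].

In high dimension, one channel use per coordinate is too many. Lee, Barnes, Zhan and Özgür [1] therefore proposed that each device multiply its sample by a compressed sensing matrix. Their scheme attains the centralized risk $O(k/n)$. However, it decodes the sum of all the samples, so it needs of order $nk\log(d/nk)$ channel uses. Its bandwidth grows with the network.

If the number $s$ of channel uses is held fixed, a large network effectively delivers $s$ linear measurements of $\theta$. By the theorems of Kashin [3] and Garnaev and Gluskin [4], linear measurements of an $\ell_1$ ball of radius $k$ leave a squared error of order $k^2\log(d/s)/s$. The logarithm is usually regarded as the price of not knowing where the large coordinates are.

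It seems unlikely that a device could avoid this price. It sees one bit per coordinate, and cannot tell a one caused by a large $\theta_j$ from a one caused by a small $\theta_j$. It does not even have an unbiased estimate of $\theta_j^2$. Is the compressed sensing rate then the limit for every encoder?

We show that it is not. Each sender transmits the leading coefficients of some polynomials whose roots mark the ones in its sample. Since the coordinates are independent,
$$\mathbb E_\theta\prod_j(1-za_jU_j)=\prod_j(1-za_j\theta_j).$$
After the channel has averaged such polynomials, the receiver can divide them as power series and obtain weighted sums of *high powers* of the $\theta_j$. High powers suppress the small coordinates, which otherwise act as noise. With powers of order $D\le\log d$, the risk falls by a factor of order $D$, and at $D\approx\log d$ the logarithm disappears. A topological argument gives a matching lower bound for arbitrary encoders.

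The gain appears when the total power of the network is limited. When each sender has fixed power, we show that a linear scheme with subsampling is order-optimal. This also corrects a comparison made in [1].

Several ingredients have precedents. Scaling laws for sensor networks in terms of total power, including the coherent-capacity converse that we use, are studied in [5]. Digital lower bounds for this model are in [6]. Our linear scheme follows type-based and unsourced multiple access [7]–[9]. Estimation from a few averaged nonlinear features is the subject of compressive learning [10]. Representing a set by its characteristic polynomial comes from set reconciliation [11], and Chen, De and Servedio [12] used cumulants to obtain power sums that reveal the magnitudes of large coordinates. To our knowledge, it was not known that averages of single-sample features can beat the bound of [3], [4].

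Section II gives the model and Section III the geometric background. Sections IV and V present the polynomial and linear schemes. Section VI gives the lower bounds and the resulting minimax rates, and Section VII contains the proofs.

## II. Problem formulation

We use the **sparse product Bernoulli model** of [1]. For an integer $1\le k\le d$, let
$$\Theta\triangleq\{\theta\in[0,1]^d:\|\theta\|_1\le k\}.$$
Senders $i=1,\dots,n$ observe independent samples $U_i\sim\prod_j\mathrm{Bernoulli}(\theta_j)$. Sender $i$ transmits $X_i\in\mathbb R^s$, an arbitrary function of $U_i$ and of private randomness. There is no shared randomness or feedback. The receiver observes
$$Y=X_1+\dots+X_n+Z,\qquad Z\sim\mathcal N(0,\sigma_{\rm n}^2I_s),$$
and the senders must satisfy
$$\mathbb E_\theta\|X_i\|_2^2\le sP\quad\text{for all } i \text{ and all }\theta\in\Theta.\tag{1}$$
The risk of a scheme is $\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta(Y)-\theta\|_2^2$, and $R$ is its infimum over all schemes. Any two points of $\Theta$ are at squared distance at most $2k$.

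The *mean map* of a scheme is $\mu(\theta)\triangleq\mathbb E_\theta Y$. It is always a multi-affine polynomial, that is, one of degree at most one in each $\theta_j$. We call a scheme *affine* if $\mu$ is affine, and write $R_{\rm aff}$ for the infimum of the risk over such schemes. This class contains the scheme of [1], together with variants that use sender-dependent matrices, random subsampling or unbiased quantization.

Logarithms are to base 2. The total signal-to-noise ratio (SNR) and the sum capacity of the block are
$$\gamma\triangleq\frac{nP}{\sigma_{\rm n}^2},\qquad b\triangleq\frac s2\log(1+\gamma).$$
We assume throughout that $\gamma\ge1$, so that $s\le2b$. In a *digital* scheme, the receiver instead gets error-free messages totalling at most $b$ bits. We also define
$$\Lambda(t)\triangleq\frac{t}{\log(2d/t)},\qquad 0<t\le d,$$
which is, in order, the number of coordinates that $t$ bits can locate. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

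## III. Widths and waists: preliminaries

Consider recovering a point of the unit $\ell_1$ ball in $\mathbb R^d$ from $s\le d/2$ fixed, noiseless measurements. For linear measurements, the optimal squared error is of order $\min\{1,\log(ed/s)/s\}$ [3], [4]. For arbitrary continuous measurements, it is of order $1/s$ [13], [14]. See [15] for a recent discussion of continuous measurements and of intermediate classes.

The continuous construction begins by thresholding the unknown vector, which our senders cannot do. Their mean maps are confined to the multi-affine class. We will show that this class already attains the order $1/s$.

For the converse, we need to know that every continuous map has a large fiber.

**Theorem 1** (Gromov [16]; Theorem 1.1 of [17])**.** *Let $1\le s\le m$ and let $f:\mathbb R^m\to\mathbb R^s$ be continuous. Let $\zeta\sim\mathcal N(0,I_m)$ and $\zeta'\sim\mathcal N(0,I_s)$. Then some fiber $\mathcal L=f^{-1}(y)$ satisfies*
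$$\Pr\{\operatorname{dist}(\zeta,\mathcal L)\le r\}\ge\Pr\{\|\zeta'\|_2\le r\}\quad\text{for all }r>0.$$

## IV. Polynomial encoders

### A. Estimation scheme

Let $c_0=2^{-31}$; we have not optimized constants. Fix an integer $D\ge2$ such that
$$32c_0^{-1}D(D+\log d)\le s\le d,\tag{2}$$
and set
$$G\triangleq\Big\lfloor\frac{s}{16D}\Big\rfloor,\quad \nu\triangleq\Big\lfloor\frac{c_0G}{D+\log d}\Big\rfloor,\quad M\triangleq\nu D^2,\quad S\triangleq\sqrt{GM}.$$
Then $\nu\ge1$ and
$$\frac{c_0\,sD}{64(D+\log d)}\le M\le GD\le s.\tag{3}$$
Put $\lambda\triangleq M/k$, so that $\lambda\Theta$ lies in $K\triangleq\{x\in\mathbb R_+^d:\|x\|_1\le M\}$.

Given *phases* $a_{gj}$, which are $D$th roots of unity, and complex *weights* $w_{gj}$, define the vector $y(x)$ of power sums by
$$y_{gl}(x)\triangleq\sum_{j=1}^dw_{gj}(a_{gj}x_j)^l,\qquad 1\le g\le G,\quad D\le l\le4D.$$
The following proposition takes the place of the restricted isometry hypothesis.

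**Proposition 1.** *There are phases and weights with $|w_{gj}|\le s$ such that, for all $x,x'\in K$,*
$$\|y(x)-y(x')\|_2\le2^{-7D}S\quad\Longrightarrow\quad\sum_j|x_j-x_j'|^{2D}\le64^{2D}M.\tag{4}$$

Fix such phases and weights. For $v\in\mathbb R^d$, define the polynomials
$$E_g(z;v)\triangleq\prod_j(1-za_{gj}v_j),\qquad N_g(z;v)\triangleq\sum_jw_{gj}\,za_{gj}v_j\prod_{j'\ne j}(1-za_{gj'}v_{j'}).$$
Let $F(v)\in\mathbb C^{8GD}\cong\mathbb R^{16GD}$ list the coefficients of $z,\dots,z^{4D}$ in all the $E_g$ and $N_g$. The scheme is as follows.

1) Each sender transmits $X_i\triangleq\alpha F(\lambda U_i)$, padded with zeros to length $s$, where $\alpha\triangleq\sqrt{sP}\,s^{-9D}$.

2) The receiver lets $\hat F$ be the first $16GD$ entries of $Y/(\alpha n)$, and outputs a minimizer $\hat\theta$ of $\|F(\lambda\vartheta)-\hat F\|_2$ over $\vartheta\in\Theta$.

The encoder is deterministic and is the same for all senders.

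**Proposition 2.** *For all $\theta\in\Theta$ we have $\mathbb E_\theta\|F(\lambda U_i)\|_2^2\le s^{18D}$. Hence the scheme satisfies* (1)*.*

### B. Main result on squared error risk

**Theorem 2.** *Under* (2)*, the scheme of Section IV-A satisfies, for every $\theta\in\Theta$,*
$$\mathbb E_\theta\|\hat\theta-\theta\|_2^2\le C_1\frac{k^2}{s}\Big(1+\frac{\log d}{D}\Big)+\frac{4k\,s^{40D}}{n},\tag{5}$$
*where $C_1$ is an absolute constant. In particular, there is an absolute constant $C$ such that, if $C\log^2d\le s\le d$ and $n\ge s^{82}$, then*
$$R\lesssim\frac{k^2}{s}\Big(1+\frac{\log d\,\log s}{\log n}\Big).\tag{6}$$

The proofs are in Section VII-A. When $n\ge d^{\log s}$, the right side of (6) is $O(k^2/s)$. For smaller networks, (5) gains a factor of order $D\le\log d$ over the rate $k^2\log d/s$ using $s^{41D}$ senders, which is polynomial in $s$ for each fixed $D$.

*Remark.* In the maximum norm the gain is polynomial. For $D=\lceil\log d\rceil$, (4) shows that the mean map determines every coordinate of $\theta$ to within $O(k/s)$.

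By a standard argument, a linear map with $s\le d/2$ rows confuses two parameters at maximum-norm distance at least $1/(2\sqrt{2s})$, even for $k=1$. Restrict the map to $2s$ coordinates and let $\Pi$ be the orthogonal projection onto its kernel. Some $\Pi_{jj}$ is at least $1/2$, and the positive and negative parts of $\Pi e_j/\sqrt{2s}$ are the required parameters.

## V. Linear encoders

### A. Estimation scheme

We modify the scheme of [1] in two ways. Only some senders transmit, and the decoder uses the fact that the sum of the samples is an integer vector.

Suppose $b\le d$, and let $m\triangleq\lfloor c_1\Lambda(b)\rfloor$ for a small absolute constant $c_1$. If $m<k$, the senders stay silent and $\hat\theta=0$. Otherwise, set
$$n'\triangleq\min\{n,m/k\},\qquad p\triangleq n'/n,\qquad\mathcal H\triangleq\{h\in\mathbb Z_+^d:\|h\|_1\le2m\}.$$

**Proposition 3.** *If $c_1$ is small enough and $m\ge k$, there is $A\in\mathbb R^{s\times d}$ such that, for all $h,h'\in\mathcal H$,*
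$$\|Ah\|_2^2\le16b\|h\|_2^2,\qquad\|A(h-h')\|_2^2\ge\frac{s\|h-h'\|_2^2}{e\sqrt{1+\gamma}}.\tag{7}$$

With this matrix, the scheme is as follows.

1) Sender $i$ draws $\xi_i\sim\mathrm{Bernoulli}(p)$ and transmits $X_i\triangleq\alpha\xi_iAU_i$, where $\alpha^2\triangleq sP/(32pkb)$.

2) The receiver finds $\hat H\in\mathcal H$ minimizing $\|Y-\alpha A\hat H\|_2$, and outputs the Euclidean projection of $\hat H/n'$ onto $\Theta$.

### B. Main result on squared error risk

**Theorem 3.** *If $b\le d$, the scheme of Section V-A is affine, satisfies* (1)*, and has risk*
$$O\Big(\frac kn+\frac{k^2}{k+\Lambda(b)}\Big).$$

The proofs are in Section VII-B.

## VI. Comparison to lower bounds

Correlated senders can combine coherently, so the direct capacity bound involves $b'\triangleq\frac s2\log(1+n\gamma)$, as in [5]. That bound becomes vacuous as $n\to\infty$. Part (a) below shows that coherent combining is worth only $O(s)$ further coordinates, however large $n$ is.

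**Theorem 4.** *There is an absolute constant $c>0$ such that the following hold when $k,b\le cd$.*

*(a) Every scheme has risk at least $c\big(\frac kn+\frac{k^2}{k+s+\Lambda(b)}\big)$.*

*(b) Every affine scheme and every digital scheme has risk at least $c\big(\frac kn+\frac{k^2}{k+\Lambda(b)}\big)$.*

*(c) If also $b'\le cd$, every scheme has risk at least $c\big(\frac kn+\frac{k^2}{k+\Lambda(b')}\big)$.*

The proof is in Section VII-C. Together with the two schemes, it gives the minimax rates.

**Corollary 1.** *There are absolute constants $c,C>0$ such that the following hold when $k,b\le cd$.*

*1) For every $n$, $\;R_{\rm aff}\asymp\dfrac kn+\dfrac{k^2}{k+\Lambda(b)}$.*

*2) If $\gamma\ge\sqrt n$, then $R\asymp R_{\rm aff}$.*

*3) If $s\ge C\log^2d$ and $n\ge d^{\log s}$, then*
$$R\asymp\frac{k^2}{k+s+\Lambda(b)}.$$

*Proof.* Part 1 follows from Theorems 3 and 4(b).

In part 2 we have $b'\le3b$. For small $c$ this gives $\Lambda(b')\lesssim\Lambda(b)$, and Theorem 4(c) applies.

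In part 3, a small $c$ ensures that $d\ge2^{82}$, so $n\ge s^{82}$. It also ensures that $n\ge d\ge k+s+\Lambda(b)$, so the term $k/n$ is absorbed. Take the better of (6) and Theorem 3, and compare with Theorem 4(a). □

TABLE I
ORDER OF THE RISK FOR $k\le s/\log d$ AND $C\log^2d\le s\le\sqrt d$

| | digital lower bound | best affine scheme | best scheme |
|---|---|---|---|
| fixed total SNR, $n\ge d^{\log s}$ | $\dfrac{k^2\log d}{s}$ | $\dfrac{k^2\log d}{s}$ | $\dfrac{k^2}{s}$ |
| fixed SNR per sender, $d\le n\le2^{d^{1/4}}$ | $\dfrac{k^2\log d}{s\log n}$ | $\dfrac{k^2\log d}{s\log n}$ | $\dfrac{k^2\log d}{s\log n}$ |

The first row of Table I answers our question. The gain depends on the independence of the coordinates. To see this, take $k=1$ and let the sample equal $e_j$ with probability $\theta_j$, and zero otherwise. The means are unchanged, but now every scheme is affine, so the proof of Theorem 4(b) shows that the logarithm is unavoidable.

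The second row bears on Table II of [1], which lists an analog risk of $O(k/n)$ for $s\propto k\log(d/k)$. The theorem behind that entry requires $s\gtrsim nk\log(d/nk)$, and no scheme attains the entry with the smaller $s$. Indeed, fix $P/\sigma_{\rm n}^2$, take $s\asymp k\log(d/k)$, and let $n$ be large with $\log n\le\sqrt{d/k}$. Then $\Lambda(b)\asymp k\log n$, and Corollary 1 gives $R\asymp k/\log n$. This is the order of the digital lower bound in that table.

Two matters remain open. First, our decoders are not known to be efficient. Second, we have not determined how many senders are needed to remove the logarithm. For fixed total SNR, $n\ge s^{82}$, and $k,s$ as in Table I, Theorems 2 and 4 give
$$\frac{k^2}{s}\Big(1+\frac{\log d}{\log n}\Big)\lesssim R\lesssim\frac{k^2}{s}\Big(1+\frac{\log d\,\log s}{\log n}\Big).$$
The required number of senders therefore lies between $d^{\Omega(1)}$ and $d^{\log s}$.

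## VII. Proofs

Powers of vectors are taken entrywise. We write $\Gamma_r$ for a Gamma variable with shape $r$ and unit scale, and use the Chernoff bounds
$$\Pr\{\Gamma_r\ge t\}\le2^re^{-t/2},\qquad\Pr\{\Gamma_r\le tr\}\le(et)^r.\tag{8}$$

### A. Polynomial encoders

Put $L\triangleq D+\log d$ and $J\triangleq\nu D$. The parameters satisfy
$$J\le M\le d,\qquad ML\le c_0GD^2,\qquad JL\le c_0GD,\qquad G\ge L/c_0.\tag{9}$$
For real $v$, define $\|v\|_*\triangleq\max\{\|v\|_\infty,\|v\|_1/M\}$. The unit ball of this norm is the convex hull of the $M$-sparse vectors in $\{0,\pm1\}^d$.

*Proof of Proposition 1.* We use three lemmas from Section VII-D. Take the phases from Lemma 1, and let the weights be independent standard circular complex Gaussians. Let $W_l$ be the $G\times d$ matrix $(w_{gj}a_{gj}^l)$. The degree-$l$ part of $y(x)$ is $W_lx^l$, and $\|W_lv\|_2^2/\|v\|_2^2\sim\Gamma_G$ for each fixed $v\ne0$. We show that each of three properties fails with probability at most $1/4$.

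*(i) Upper bound.* We require $\|W_lv\|_2\le3D\sqrt G\|v\|_2$ for all $D\le l\le4D$ and all $M$-sparse $v\in\{0,\pm1\}^d$. By (8) and (9), this fails with probability at most
$$4D(2d+1)^M2^Ge^{-9GD^2/2}\le2^{2GD^2}e^{-9GD^2/2}\le\tfrac14.$$
It implies $|w_{gj}|\le3D\sqrt G\le s$. By convexity, it also implies
$$\|W_lv\|_2\le3DS\|v\|_*\quad\text{for all }v\in\mathbb R^d.\tag{10}$$

*(ii) Lower bound on sparse vectors.* Consider the $J$-sparse vectors $\bar u\in[-1,1]^d$ whose entries are multiples of $2^{-6D}/\sqrt M$. Their number is at most
$$(3d\,2^{6D}\sqrt M)^J\le2^{7JL}\le2^{GD}.$$
We require $\|W_D\bar u\|_2\ge4^{-D}\sqrt G\|\bar u\|_2$ for all of them. Each fails with probability at most $(e16^{-D})^G\le2^{-3GD}$, so the total is at most $1/4$.

Now let $u$ be any real $J$-sparse unit vector, and round it toward zero to such a $\bar u$. Then $\|\bar u\|_2\ge1/2$ and $\|u-\bar u\|_*\le2^{-6D}/\sqrt M$. By (10), $\|W_Du\|_2\ge\sqrt G(4^{-D}/2-3D2^{-6D})$. Hence
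$$\|W_Du\|_2\ge8^{-D}\sqrt G\,\|u\|_2\quad\text{for all real $J$-sparse }u.\tag{11}$$

*(iii) Separation on a net.* Let $\mathcal N$ be the net of Lemma 3. We require $\|y(\bar x)-y(\bar x')\|_2>2^{-6D}S$ whenever $\bar x,\bar x'\in\mathcal N$ have at least $J$ indices with $|\bar x_j^D-\bar x_j'^D|\ge1$. By Lemma 2, this fails with probability at most
$$2^{2^{28}ML}\,2^{-GD^2/4}\le2^{-GD^2/8}\le\tfrac14.$$

Fix weights with all three properties, and let $x,x'$ satisfy the hypothesis of (4). By Lemma 3 and (10),
$$\|y(x)-y(\bar x)\|_2\le\sqrt{4D}\cdot3DS\,2^{-10D}\le2^{-7D}S,$$
and likewise for $x'$. Thus $\|y(\bar x)-y(\bar x')\|_2\le3\cdot2^{-7D}S\le2^{-6D}S$. By (iii), fewer than $J$ indices have $|\bar x_j^D-\bar x_j'^D|\ge1$.

Write $u\triangleq x^D-x'^D=u'+u''$, where $u'$ is the restriction of $u$ to those indices. By Lemma 3, $\|u''\|_\infty\le2$. Considering separately whether $\max\{x_j,x_j'\}$ exceeds 1, we also get $|u_j''|\le2(x_j+x_j')$. Therefore $\|u''\|_*\le4$ and $\|u''\|_2^2\le8M$.

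The hypothesis gives $\|W_Du\|_2\le S$, so (10) gives $\|W_Du'\|_2\le13DS$. By (11),
$$\|u\|_2\le(13D\,8^D+3)\sqrt M\le64^D\sqrt M.$$
Since $|x_j-x_j'|^D\le|x_j^D-x_j'^D|$ for nonnegative numbers, (4) follows. □

*Proof of Proposition 2.* Let $T\triangleq\|U_i\|_1$. The coefficients of $z^l$ in $E_g(z;\lambda U_i)$ and $N_g(z;\lambda U_i)$ have modulus at most $s(\lambda T)^l$. Also $\mathbb E e^{T/k}\le\exp(k(e^{1/k}-1))\le e^2$. Hence, for $l\le4D$,
$$\mathbb E(\lambda T)^{2l}\le e^2(2l)!\,M^{2l}\le e^2(8DM)^{8D}\le e^2s^{16D}.$$
There are $8GD\le s/2$ coefficients, so $\mathbb E\|F(\lambda U_i)\|_2^2\le\frac{e^2}{2}s^{16D+3}\le s^{18D}$. □

*Proof of Theorem 2.* We first show that $F$ determines $y$ stably. As formal power series,
$$\frac{N_g(z;x)}{E_g(z;x)}=\sum_j\frac{w_{gj}za_{gj}x_j}{1-za_{gj}x_j},$$
and the coefficient of $z^l$ on the right is $y_{gl}(x)$.

Measure a series by the sum of the moduli of its coefficients up to degree $4D$. This seminorm is submultiplicative. For $x\in K$, the $l$th coefficients of $1/E_g$ and $N_g/E_g$ are at most $M^l$ and $sM^l$ in modulus. Their seminorms are therefore at most $s^{4D+1}$ and $s^{4D+2}$. With primes denoting evaluation at $x'\in K$,
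$$\frac{N_g}{E_g}-\frac{N_g'}{E_g'}=\frac{N_g-N_g'}{E_g}+\frac{N_g'}{E_g'}\cdot\frac{E_g'-E_g}{E_g}.$$
Summing over $g$ gives
$$\|y(x)-y(x')\|_2\le s^{8D+3}\|F(x)-F(x')\|_1\le s^{10D}\|F(x)-F(x')\|_2.\tag{12}$$

Now let $x=\lambda\theta$ and $\hat x=\lambda\hat\theta$. Since $F$ is multi-affine and the coordinates of $U_i$ are independent, $\mathbb E F(\lambda U_i)=F(x)$. By Proposition 2,
$$\mathbb E\|\hat F-F(x)\|_2^2\le\frac{s^{18D}}n+\frac{s\sigma_{\rm n}^2}{\alpha^2n^2}=\frac{s^{18D}}n\Big(1+\frac1\gamma\Big).$$
By Markov's inequality, $\|\hat F-F(x)\|_2\le s^{-11D}$ except with probability at most $2s^{40D}/n$. The exceptional event contributes at most $4ks^{40D}/n$ to the risk.

Outside that event, the choice of $\hat\theta$ gives $\|F(\hat x)-F(x)\|_2\le2s^{-11D}$. Then (12) gives $\|y(\hat x)-y(x)\|_2\le2s^{-D}\le2^{-7D}S$. Put $h_j\triangleq|\hat x_j-x_j|/64$. We have $\sum_jh_j^{2D}\le M$ by Proposition 1, and $\sum_jh_j\le M$. Since $h_j^2\le h_j+h_j^{2D}$,
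$$\|\hat\theta-\theta\|_2^2\le\frac{64^2\cdot2M}{\lambda^2}=\frac{2^{13}k^2}{M}.$$
With (3), this proves (5). For (6), take $D=\min\{\lceil\log d\rceil,\lfloor\log n/(41\log s)\rfloor\}$. □

### B. Linear encoders

*Proof of Proposition 3.* Since $2m\le d$, we have $|\mathcal H|=\binom{d+2m}{2m}\le(ed/m)^{2m}$. The function $t\log(ed/t)$ increases on $(0,d]$, and $\log(2d/b)\ge1$. Hence
$$\log|\mathcal H|\le2c_1\Lambda(b)\log\frac{ed}{c_1\Lambda(b)}\le\eta b,\qquad\eta\triangleq2c_1\Big(2+\log\frac e{2c_1}\Big).\tag{13}$$
Here $\eta\to0$ as $c_1\to0$. Also $m\ge1$ forces $b\ge1/c_1$.

Let $A$ have independent $\mathcal N(0,1)$ entries, so that $\|Av\|_2^2/\|v\|_2^2\sim2\Gamma_{s/2}$. By (8), the first inequality in (7) fails for a given $h$ with probability at most $2^{s/2}e^{-4b}\le2^{-4b}$. The second fails for a given pair with probability at most $(1+\gamma)^{-s/4}=2^{-b/2}$. A union bound gives $2^{\eta b-4b}+2^{2\eta b-b/2}$, which is less than 1 for small $c_1$. □

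*Proof of Theorem 3.* If $m<k$, then $\Lambda(b)\lesssim k$, and the risk of $\hat\theta=0$ is at most $k$. So assume $m\ge k$. The mean map is $\alpha n'A\theta$, which is affine.

The set $\Theta$ is the convex hull of the $k$-sparse binary vectors, and these lie in $\mathcal H$. By (7),
$$\mathbb E\|AU_i\|_2^2\le\|A\theta\|_2^2+\sum_j\theta_j\|Ae_j\|_2^2\le32bk,$$
which proves (1).

Let $H\triangleq\sum_i\xi_iU_i$, so that $Y=\alpha AH+Z$ and $\mathbb E\|H-n'\theta\|_2^2\le n'k$. The variable $\|H\|_1$ has mean at most $n'k\le m$ and variance at most $2n'k^2$. By Chebyshev's inequality, $\Pr\{H\notin\mathcal H\}\le2/n'$.

Condition on a value $H\in\mathcal H$. If $h\in\mathcal H$ and $\|h-H\|_2^2\ge n'k$, then by (7),
$$\frac{\alpha^2\|A(h-H)\|_2^2}{\sigma_{\rm n}^2}\ge\frac{s^2\gamma}{32eb\sqrt{1+\gamma}}=\frac{b\,\gamma}{8e\sqrt{1+\gamma}\,\log^2(1+\gamma)}\ge c_2b,$$
where $c_2>0$ is absolute and does not depend on $c_1$. The decoder prefers such an $h$ to $H$ with probability at most $e^{-c_2b/8}$.

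Choose $c_1$ so that $\eta\le c_2/16$. By (13), the probability that $\|\hat H-H\|_2^2\ge n'k$ is at most $e^{-c_2b/16}$. This is $O(1/n')$, since $n'\le b$.

Each of the two failure events costs at most $2k$. Outside them, $\|\hat\theta-\theta\|_2^2\le2k/n'+2\|H/n'-\theta\|_2^2$. The risk is therefore $O(k/n')=O(k/n+k^2/m)$, and $m\gtrsim k+\Lambda(b)$. □

### C. Lower bounds

*Proof of Theorem 4.* Restricting $\theta$ to $[0,1]^k\times\{0\}$ gives risk at least $k/(4(\sqrt n+1)^2)$, even if the receiver sees all the samples [18]. This accounts for the term $k/n$.

For the other terms, we let $\theta$ be uniform on a finite set $\Theta_0\subset\Theta$ whose points are at squared distance at least $\Delta$ from each other. Suppose the receiver's observation carries at most $\beta$ bits about $\theta$, and $\log|\Theta_0|\ge2\beta+2$. Then Fano's inequality gives risk at least $\Delta/8$. We have three information bounds.

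- For a digital scheme, we may take $\beta=b$.
- For any scheme, $\mathbb E\|Y\|_2^2\le s(n^2P+\sigma_{\rm n}^2)$, so we may take $\beta=b'$.
- If $\mu$ takes a constant value $\mu_0$ on $\Theta_0$, we may take $\beta=b$. Indeed, the senders are independent given $\theta$, so $\mathbb E\|Y-\mu_0\|_2^2\le s(nP+\sigma_{\rm n}^2)$.

Let $\beta=b$ in parts (a) and (b), and $\beta=b'$ in part (c). Note that $\beta\ge s/2\ge1/2$. Set $m\triangleq\lceil256(k+s+\Lambda(\beta))\rceil$ in part (a), and $m\triangleq\lceil256(k+\Lambda(\beta))\rceil$ otherwise. Put $q\triangleq\lfloor d/m\rfloor$.

For $c\le2^{-21}$ we have $q\ge2^{10}$. Since $t\log(d/t)$ increases on $(0,d/e]$ and $\Lambda(\beta)\le\beta$,
$$m\log q\ge\frac m2\log\frac dm\ge128\Lambda(\beta)\log\frac d{256\beta}\ge64\beta.\tag{14}$$
We work with $m$ disjoint blocks of $q$ coordinates. In each part, it suffices to find a suitable $\Theta_0$ with $\Delta\gtrsim k^2/m$ and $\log|\Theta_0|\ge8\beta$.

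*Part (c), and digital schemes.* By the Gilbert–Varshamov bound, there is a code $\mathcal C\subset\{1,\dots,q\}^m$ with distance at least $m/2$ and size at least $q^{m/2}2^{-m}\ge q^{m/4}$. For $v\in\mathcal C$, let
$$\theta_v\triangleq\frac k{2m}(e_{v_1},\dots,e_{v_m})\in\tfrac12\Theta,$$
padded with zeros. Any two of these points differ by $k/(2m)$ in at least $m$ coordinates, and $\log|\mathcal C|\ge16\beta$ by (14).

*Affine schemes.* Let $B$ be the linear part of $\mu$, and let $r\le s$ be its rank. The sets $B\theta_v+\frac1{16}B\Theta$ lie in $B\Theta$, and each has $16^{-r}$ times its $r$-dimensional volume. Some point therefore belongs to at least $16^{-s}|\mathcal C|$ of them. (For $r=0$ this is immediate.)

This yields points $\theta_v+\vartheta_v/16\in\Theta$, with $\vartheta_v\in\Theta$, on which $\mu$ is constant. The logarithm of their number is at least $16b-4s\ge8b$. Since $\|\vartheta_v-\vartheta_{v'}\|_1/16\le k/8$, the perturbation of a difference exceeds $k/(4m)$ in at most $m/2$ coordinates. So any two of the points still differ by at least $k/(4m)$ in at least $m/2$ coordinates. This proves (b).

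*Part (a).* Let $\phi:[1,q]\to\mathbb R^q$ be the piecewise linear path with $\phi(j)=e_j$ at integers $j$. If $|t-t'|\ge2$, then $\phi(t)$ and $\phi(t')$ have disjoint supports, so $\|\phi(t)-\phi(t')\|_2^2\ge1$. For $t\in[1,q]^m$, put
$$\theta(t)\triangleq\frac km(\phi(t_1),\dots,\phi(t_m))\in\Theta.$$
Let $t(\zeta)_i\triangleq1+(q-1)\Phi(\zeta_i)$, where $\Phi$ is the standard normal distribution function. This map is $q$-Lipschitz and sends $\mathcal N(0,I_m)$ to the uniform distribution on $[1,q]^m$.

Apply Theorem 1 to $\zeta\mapsto\mu(\theta(t(\zeta)))$ with $r=\sqrt s/q$. The ball of radius $r$ in $\mathbb R^s$ contains $[-1/q,1/q]^s$, so we obtain a fiber $\mathcal L$ with
$$\Pr\{\operatorname{dist}(\zeta,\mathcal L)\le r\}\ge(2q)^{-s}\ge q^{-2s}.\tag{15}$$

Let $\mathcal T$ be a maximal subset of $t(\mathcal L)$ in which any two points differ by at least 2 in at least $m/4$ coordinates. It is finite, being separated and bounded.

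Suppose $\operatorname{dist}(\zeta,\mathcal L)\le r$. Then $t(\zeta)$ is within Euclidean distance $\sqrt s$ of a point of $t(\mathcal L)$, and so within 1 of that point in all but $s$ coordinates. By maximality, $t(\zeta)$ is within 3 of some $\tau\in\mathcal T$ in at least $3m/4-s\ge m/2$ coordinates. For a fixed $\tau$, this event has probability at most
$$2^m\Big(\frac6{q-1}\Big)^{m/2}\le q^{-m/4}.$$
Comparing with (15) gives $|\mathcal T|\ge q^{m/4-2s}\ge q^{m/8}$.

Take $\Theta_0\triangleq\{\theta(\tau):\tau\in\mathcal T\}$. The mean map is constant on this set, its squared distances are at least $k^2/(4m)$, and $\log|\Theta_0|\ge8b$ by (14). □

### D. Auxiliary lemmas

The parameters here are those of Section VII-A. The first lemma ensures that any $D$ coordinates receive many distinct phases.

**Lemma 1.** *There are $D$th roots of unity $a_{gj}$ such that every set $B$ of $D$ indices satisfies*
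$$\sum_{g=1}^G|\{a_{gj}:j\in B\}|>GD/4.$$

*Proof.* Choose the phases independently and uniformly. If $B$ fails, there are sets $T_g$ of roots with $\sum_g|T_g|\le GD/4$ and $a_{gj}\in T_g$ for all $g$ and all $j\in B$. For fixed $B$ and $(T_g)$, this has probability $\prod_g(|T_g|/D)^D\le4^{-GD}$, by the inequality of arithmetic and geometric means. There are at most $d^D2^{GD}$ choices, and $(d2^{-G})^D<1$ by (9). □

The second lemma is the main step. Although a coordinate has only one random weight in each group $g$, different phases make the power sums fluctuate in a constant fraction of all directions.

**Lemma 2.** *Take the phases of Lemma 1 and independent standard circular complex Gaussian weights. If $x,x'\in\mathbb R_+^d$ satisfy $|x_j^D-x_j'^D|\ge1$ for at least $J=\nu D$ indices, then*
$$\Pr\{\|y(x)-y(x')\|_2\le2^{-6D}S\}\le2^{-GD^2/4}.$$

*Proof.* We have $y(x)-y(x')=\sum_{g,j}w_{gj}\psi_{gj}$, where $\psi_{gj}$ is supported on group $g$ and has entries $a_{gj}^l(x_j^l-x_j'^l)$ for $D\le l\le4D$. This is a circular Gaussian vector of dimension at most $4GD$, with covariance $\Sigma=\sum_{g,j}\psi_{gj}\psi_{gj}^*$.

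Split $J$ of the given indices into $\nu$ batches of size $D$. For a batch $B$, Lemma 1 provides subsets $B_g\subset B$ with $\sum_g|B_g|>GD/4$, such that the phases $a_{gj}$, $j\in B_g$, are distinct.

Fix $B$ and $g$, and abbreviate $a_j=a_{gj}$, $u_j=\max\{x_j,x_j'\}$ and $v_j=\min\{x_j,x_j'\}$. For $j\in B_g$, define
$$Q_j(z)\triangleq z^D\,\frac{z^D-v_j^D}{1+v_j^D}\prod_{i\in B_g\setminus\{j\}}\frac{(z-a_iu_i)(z-a_iv_i)}{(1+u_i)(1+v_i)}.$$
Its monomials have degrees between $D$ and $4D$, and its coefficient vector has $\ell_1$ norm at most 1. It vanishes at $a_iu_i$ and $a_iv_i$ for $i\in B_g\setminus\{j\}$. It also vanishes at $a_jv_j$, because $a_j^D=1$.

We bound $|Q_j(a_ju_j)|$ from below. Since $u_j^D\ge1+v_j^D$, the factor before the product has modulus at least 1, and $u_j\ge1$. For $t\ge0$,
$$|a_ju_j-a_it|^2=(u_j-t)^2+u_jt|a_j-a_i|^2\ge\tfrac14(u_j+t)^2|a_j-a_i|^2.$$
Hence $|a_ju_j-a_it|/(1+t)\ge|a_j-a_i|/2$. These lower bounds are at most 1, so we may extend the product over all $D$th roots of unity $a\ne a_j$. Using $\prod_{a\ne a_j}|a_j-a|=D$, we get
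$$|Q_j(a_ju_j)|\ge\big(D/2^{D-1}\big)^2\ge\sqrt D\,4^{-D}.$$

Let $V$ have columns $\psi_{gj}$, $j\in B_g$, restricted to group $g$. Let $Q$ have as rows the coefficient vectors of the $Q_j$. Then $(QV)_{ji}=Q_j(a_ix_i)-Q_j(a_ix_i')$. So $QV$ is diagonal, with diagonal entries of modulus at least $\sqrt D\,4^{-D}$. Since $\|Q\|_{\rm op}\le\sqrt D$, the matrix $V$ has full column rank and least singular value at least $4^{-D}$.

Different groups have disjoint supports. Batch $B$ therefore contributes at least $16^{-D}\Pi_B$ to $\Sigma$ in the semidefinite order, where $\Pi_B$ is an orthogonal projection of rank greater than $GD/4$.

The average of the $\nu$ projections has eigenvalues in $[0,1]$ and trace greater than $GD/4$. The number $r$ of its eigenvalues that are at least $1/32$ thus satisfies
$$r\ge GD/4-4GD/32=GD/8.$$
Consequently $\Sigma$ has at least $r$ eigenvalues of size at least $\rho\triangleq16^{-D}\nu/32$, and $\|y(x)-y(x')\|_2^2$ stochastically dominates $\rho\Gamma_r$. By (8) and $S^2=G\nu D^2$, the probability in question is at most
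$$\Big(\frac{e\,2^{-12D}S^2}{r\rho}\Big)^r\le\big(256eD\,2^{-8D}\big)^r\le2^{-2Dr}\le2^{-GD^2/4}.\qquad\square$$

The last lemma is where high powers suppress the small coordinates. It gives precision exponential in $D$ while retaining only $O(M)$ coordinates.

**Lemma 3.** *There is a map $x\mapsto\bar x$ from $K$ to a set $\mathcal N\subset\mathbb R_+^d$ with $\log|\mathcal N|\le2^{27}ML$, such that $\|x^l-\bar x^l\|_*\le2^{-10D}$ for all $D\le l\le4D$.*

*Proof.* Let $\kappa\triangleq2^{-21}$. If $x_j<\kappa$, set $\bar x_j=0$ and $m_j=0$. These coordinates contribute at most $\kappa^{D-1}$ to $\|x^l-\bar x^l\|_*$.

There are at most $M/\kappa$ other coordinates. For each, set $m_j=\lceil x_j\rceil$ and round $x_j$ down to a multiple of $(2m_j)^{-23D}$. This changes $x_j^l$ by at most $4Dm_j^{4D}(2m_j)^{-23D}\le\kappa^D$. These coordinates therefore also contribute at most $\kappa^{D-1}$. For $D\ge2$ we have $2\kappa^{D-1}\le2^{-10D}$.

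Finally, $\sum_jm_j\le2^{22}M$, so there are at most $(d+1)^{2^{22}M}$ vectors $(m_j)$. Given this vector, a coordinate with $m_j\ge1$ takes at most $(2m_j)^{23D}+1\le2^{24Dm_j}$ values. Hence
$$\log|\mathcal N|\le2^{22}M\big(\log(d+1)+24D\big)\le2^{27}ML.\qquad\square$$
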